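# TWO-SIDED STABILITY BOUNDS FOR MONOTONE SPECTRAL GRAPH FILTERS UNDER RANDOM EDGE REMOVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability bounds for spectral graph filters are usually expressed through the change in the normalised Laplacian, which leaves open how large that change is. We determine it for every unweighted graph on $n$ nodes, when the edges of a prescribed region are removed independently with a common probability $q\in[n^{-2},1/2]$. The estimate is two-sided and concerns failure probabilities of at most $1/n$. It holds up to universal constants in the distance and in the exponent of the failure probability. When the region is the whole graph, the answer is a degree term plus the effect of the worst localised removal of about $\log n/\log(1/q)$ edges. A proper region adds a drift term and a boundary term. For arbitrary removal probabilities up to $1/2$, we also prove that stability for each fixed signal implies stability for all signals at once. Both results extend, with filter-dependent constants, to polynomial filters whose derivative does not vanish on $[0,2]$. The second result fails for weighted graphs and for general polynomial filters.

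**Index Terms**— Graph signal processing, spectral graph filters, stability analysis, random edge removal

## 1. INTRODUCTION

The graph on which a filter is deployed often differs from the one for which it was designed. Links in a sensor network fail, and ties in a social network go unrecorded. One would like to tell from the graph, and from the region at risk, how far the output of the filter can move.

A standard approach bounds this movement by the change in a graph matrix [1], [2], [3]. Kenlay, Thanou and Dong [1] did so for polynomial filters of the normalised Laplacian. They then removed edges at random, either from the whole graph or from a $k$-hop neighbourhood, and observed that locality affects the change in the Laplacian. They expected endpoint degrees to matter as well, and left a theoretical account open.

Existing results answer only part of this question. The structural bounds of [4] are one-sided. Mean-square output changes are studied in [5] for random edge losses and in [6] for random signals. Concentration bounds for the normalised Laplacian on general graphs require all expected degrees to be at least of order $\log n$ [7], [8], or regularise the matrix [9]. Two-sided estimates are available for matrices with independent entries whose moments grow regularly [10], [11], [12]. The normalised Laplacian is not of this kind. Its entries depend nonlinearly on shared degrees, and linearising it can give the wrong order of magnitude (Section 5).

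Our first contribution concerns unweighted graphs whose edges are removed independently with probabilities at most $1/2$. If each fixed signal is stable with polynomially small failure probability, then all signals are stable simultaneously, including those chosen after the perturbation. Only a constant factor is lost in the distance. This holds for the Laplacian and for polynomial filters with non-vanishing derivative on $[0,2]$.

Our second contribution is a two-sided formula for the high-probability change in the Laplacian, when the edges of any region are removed at a common rate $q\in[n^{-2},1/2]$. It makes no assumption on degrees or expansion. For removal from the whole graph it has a closed form, in which the roles of degree and locality can be read off.

## 2. PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple unweighted graph with $n\ge2$ nodes, none isolated. Write $W$ for its adjacency matrix, $d_u$ for its degrees, $D=\operatorname{diag}(d_u)$, $N=D^{-1/2}WD^{-1/2}$ and $\mathcal L=I-N$. Norms are Euclidean or operator norms, and $e_u$ is a coordinate vector. The letter $C$ denotes universal constants that may change from line to line. We often use that $\|A\|\le\|B\|$ when $|A_{uv}|\le B_{uv}$ for all $u,v$.

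Each edge $e$ is removed independently with probability $q_e\le1/2$, and $\xi_e$ is the indicator of its removal. The perturbed graph $\mathcal G_p$ has degrees $d'_u$ and matrices $N_p$ and $\mathcal L_p=I-N_p$. As in [4], an isolated node has a zero row in $N_p$. Put
$$E=\mathcal L-\mathcal L_p=N_p-N.$$
Following [1], $\|E\|$ is the *Laplacian distance* and $\|g(\mathcal L)-g(\mathcal L_p)\|$ is the *filter distance* of $g$. An edge set is *$k$-hop localised* if it lies in the subgraph induced by the $k$-hop neighbourhood of some node.

The mean graph has edge weights $1-q_e$, degrees $\bar d_u\in[d_u/2,d_u]$, and matrices $\bar N$ and $\bar{\mathcal L}$. With $\zeta_e=\xi_e-q_e$, and $\xi=\zeta=0$ on non-edges, define
$$X_{uv}=\zeta_{uv}N_{uv},\qquad \Delta_u=\frac1{d_u}\sum_v\zeta_{uv}=\frac{\bar d_u-d'_u}{d_u},\qquad Z_u=\Big(\sum_v\frac{\xi_{uv}}{d_ud_v}\Big)^{1/2},$$
and $\Delta=\operatorname{diag}(\Delta_u)$. Fix $\epsilon=10^{-3}$. A node is *depleted* if $1\le d'_u\le\epsilon d_u$, and $P$ is the coordinate projection onto the depleted nodes.

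For $R\subseteq\mathcal E$, the matrices $N_R,\mathcal L_R,P_R$ are the values of $N_p,\mathcal L_p,P$ when exactly $R$ is removed. The matrix $N[R]$ keeps the entries of $N$ on $R$ and is zero elsewhere. The diagonal matrix $\rho_R$ records the fraction of each node's edges that lie in $R$. The event $\mathcal A_R$ that every edge of $R$ is removed has probability $q(R)=\prod_{e\in R}q_e$. When $q(R)>0$ we have, entrywise,
$$\mathbb E[X\mid\mathcal A_R]\ge\tfrac12N[R],\qquad \mathbb E[\Delta N\mid\mathcal A_R]\ge\tfrac12\rho_RN,\qquad \mathbb E[PN_p\mid\mathcal A_R]\ge\tfrac12P_RN_R.\tag{1}$$
The last inequality holds because each other edge survives with probability at least $1/2$, and further removals only lower degrees.

## 3. STABILITY FOR FIXED SIGNALS AND FOR ALL SIGNALS

We first introduce a notation for high-probability bounds. Fix $\lambda\ge1/n$ and $0<\delta\le n^{-C_0}$, where the universal constant $C_0$ is chosen after all the others. For a non-negative random variable bounded by $n^C$, write
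$$Z\prec\lambda\quad\text{if}\quad \mathbb P(Z>C\lambda)\le n^C\delta^{1/C}.$$
If $Z$ depends on a parameter, such as a signal, the constant must not. We use three rules.

- **(R1)** The relation is preserved by sums of boundedly many variables and by maxima of $n$ variables.
- **(R2)** If $Z\prec\lambda$, then $\mathbb E[Z^2\mid\mathcal H]^{1/2}\prec\lambda$ for any $\sigma$-field $\mathcal H$. This includes averaging over a parameter.
- **(R3)** If $Z\prec\lambda$, there is a universal $C'$ such that $\mathbb E[Z^2\mid\mathcal A]^{1/2}\le C'\lambda$ whenever $\mathbb P(\mathcal A)\ge\delta^{1/C'}$.

Rule (R1) is the union bound. The others follow from $Z^2\le C^2\lambda^2+n^{2C}\mathbf 1\{Z>C\lambda\}$ and $\lambda\ge1/n$, with Markov's inequality for (R2). By Jensen's inequality they also bound norms of conditional means.

The following lemmas are proved in Appendix A. The first is a tool for independent rows, and the second applies it to the linear part of the perturbation. The third controls the nonlinear part.

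**Lemma 1.** *Let $Y$ have independent, finitely valued rows in $\mathbb R^n$, each of norm at most $\ell$, and let $k\ge\log(3n)$ be an integer. If $\mathbb P(\|Yx\|>\ell)\le e^{-k}$ for every unit $x$, then $\mathbb E\|Y\|^{2k}\le(C\ell)^{2k}$.*

**Lemma 2.** *Let $Y$ be either $X$ or $\Delta M$, where $M$ is deterministic and $\|M\|\le1$. If $\|Yx\|\prec\lambda$ for every unit $x$, then $\|Y\|\prec\lambda$.*

**Lemma 3.** *Suppose that $\|\Delta N\|\prec\lambda$, and that $\|P_RN_R\|\le C\lambda$ whenever $q(R)\ge\delta^{1/C}$. Then $\|PN_p\|\prec\lambda$.*

We can now show that the Laplacian distance splits into four parts which cannot cancel one another.

**Theorem 1.** *For an unweighted graph with independent removal probabilities $q_e\le1/2$, the following are equivalent:*

*(a) $\|Ex\|\prec\lambda$ for every unit signal $x$;*

*(b) $\|E\|\prec\lambda$;*

*(c) $\|N-\bar N\|+\|X\|+\|\Delta N\|+\|PN_p\|\prec\lambda$.*

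*Proof.* Let $S=\operatorname{diag}(\sqrt{d_u/\bar d_u})$, whose diagonal entries lie in $[1,\sqrt2]$. Define $H$ by
$$E=(\bar N-N)-SXS+H.\tag{2}$$
Then $H_{uv}=(d'_ud'_v)^{-1/2}-(\bar d_u\bar d_v)^{-1/2}$ on surviving edges, and $H$ vanishes elsewhere. If neither endpoint is depleted, the mean value theorem gives $|H_{uv}|\le C(|\Delta_u|+|\Delta_v|)N_{uv}$. Otherwise $|H_{uv}|\le2(N_p)_{uv}$. Hence
$$\|H\|\le C(\|\Delta N\|+\|PN_p\|).\tag{3}$$
So (c) implies (b), which implies (a). Assume (a).

*Step 1: columns of $X$.* On a removed edge $E_{uv}=-N_{uv}$, so $Z_v\le\|Ee_v\|$. By (R3),
$$\|Xe_v\|\le Z_v+\mathbb EZ_v\prec\lambda.\tag{4}$$

*Step 2: degree fluctuations.* We show that $\|\Delta Nx\|\prec\lambda$ for unit $x$, and may assume $x\ge0$. Fix a partition $\mathcal V=V_1\cup V_2\cup V_3$ and let $x'=x\mathbf 1_{V_2}$. Resample the edges between $V_1$ and $V_3$. This gives a copy of $\mathcal G_p$ with degrees $d^*_u$ and matrix $N_p^*$.

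Resampling changes neither the degrees in $V_2$ nor the edges between $V_1$ and $V_2$. Since perturbed degrees are at most the original ones, every $u\in V_1$ satisfies
$$\big|((N_p-N_p^*)x')_u\big|\ge\frac{|d_u^*-d'_u|}{2d_u}\sum_{v\in V_2}(1-\xi_{uv})N_{uv}x_v.$$
Thus the vector
$$z_u=\mathbf 1_{V_1}(u)\,\frac{d_u^*-d'_u}{d_u}\sum_{v\in V_2}\frac{1-\xi_{uv}}{1-q_{uv}}N_{uv}x_v$$
has $\|z\|\le4\|(N_p-N_p^*)x'\|\prec\lambda$. Given the original variables $\xi$ between $V_1$ and $V_3$, its conditional mean has coordinates
$$\mathbf 1_{V_1}(u)\,d_u^{-1}\sum_{w\in V_3}\zeta_{uw}\sum_{v\in V_2}N_{uv}x_v.$$
Averaging over a uniformly random partition gives each term with $w\ne v$ the weight $1/27$. By (R2), $\|(\Delta N-D^{-1}X)x\|\prec\lambda$.

Cauchy–Schwarz in each row gives
$$\|D^{-1}Xx\|^2\le\sum_{u,v}X_{uv}^2x_v^2\le\max_v\|Xe_v\|^2.$$
With (4) we obtain $\|\Delta Nx\|\prec\lambda$. Lemma 2 gives $\|\Delta N\|\prec\lambda$.

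*Step 3: depleted nodes.* A depleted node has $\Delta_u\ge1/3$, so
$$\|PN_px\|\le\|Ex\|+3\|\Delta Nx\|\prec\lambda.$$
Take $x$ to be a non-negative top right singular vector of $P_RN_R$. Then (1) and (R3) give $\|P_RN_R\|\le C\lambda$ whenever $q(R)\ge\delta^{1/C}$. Lemma 3 gives $\|PN_p\|\prec\lambda$.

*Step 4: the remaining terms.* By (2) and (3), $\|(\bar N-N-SXS)x\|\prec\lambda$ for every unit $x$. Taking expectations and using (R3) gives $\|\bar N-N\|\le C\lambda$. Hence $\|SXSx\|\prec\lambda$ for every unit $x$. As $S$ is deterministic, the same holds for $X$, and Lemma 2 gives $\|X\|\prec\lambda$. $\square$

### 3.1. Monotone filters

**Theorem 2.** *Let $g$ be a real polynomial with $g'\ne0$ on $[0,2]$. There is a constant $C_g$ such that, for every unweighted graph with independent removal probabilities $q_e\le1/2$, the matrix $E_g=g(\mathcal L)-g(\mathcal L_p)$ satisfies*
$$C_g^{-1}\|E\|\le\|E_g\|\le C_g\|E\|.\tag{5}$$
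*Moreover, for all $t>0$ and $0<\eta<1$,*
$$\sup_{\|x\|=1}\mathbb P(\|E_gx\|>t)\le\eta\quad\Longrightarrow\quad\mathbb P(\|E_g\|>C_gt)\le n^C\eta^{1/C}.\tag{6}$$

*Proof.* Let $f(z)=\int\hat f(\omega)e^{i\omega z}d\omega$ be smooth and compactly supported, and put $\kappa_f=\int|\omega\hat f(\omega)|\,d\omega$. For symmetric $A,B$, Duhamel's formula reads
$$e^{i\omega A}-e^{i\omega B}=i\omega\int_0^1e^{i(1-a)\omega B}(A-B)e^{ia\omega A}\,da.$$
It yields a real random variable $\tau$, whose law depends only on $f$, such that
$$\|(f(A)-f(B))x\|\le\kappa_f\,\mathbb E_\tau\|(A-B)e^{i\tau A}x\|.\tag{7}$$
Taking $f$ to extend $g|_{[0,2]}$, and then to extend its inverse, proves (5).

For (6), keep the second choice of $f$, with $A=g(\mathcal L)$ and $B=g(\mathcal L_p)$. The vectors $e^{i\tau A}x$ do not depend on the perturbation. Splitting into real and imaginary parts gives $\mathbb P(\|E_ge^{i\tau A}x\|>t)\le2\eta$ for each $\tau$.

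Outside an event of probability $2\sqrt n\,\eta$, the exceptional values of $\tau$ therefore have measure at most $n^{-1/2}$. Outside an event of probability $n\eta$, all columns of $E_g$ have norm at most $t$, so $\|E_g\|\le\sqrt n\,t$. By (7),
$$\mathbb P(\|Ex\|>\lambda)\le\delta,\qquad\lambda=2\kappa_ft,\quad\delta=3n\eta.$$
If $\delta>n^{-C_0}$, then (6) is trivial for large $C$. If $\lambda<1/n$, then $\mathbb P(E\ne0)\le n\delta$, because any removal creates an entry of modulus at least $1/n$. Otherwise Theorem 1 and (5) apply. $\square$

The upper bound in (5) holds for every polynomial, as is well known [1], [4]. The condition on $g'$ is needed for the other two claims.

## 4. THE ROLE OF DEGREE AND LOCALITY

We now fix a non-empty region $\mathcal F\subseteq\mathcal E$ and set $q_e=q$ on $\mathcal F$ and $q_e=0$ elsewhere. The regions considered in [1] are the whole graph and the $k$-hop neighbourhoods.

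Let $Q_s(Z)=\min\{t\ge0:\mathbb P(Z>t)\le e^{-s}\}$. For quantities depending on $s$, write $a_s\approx b_s$ if $a_s\le Cb_{Cs}$ and $b_s\le Ca_{Cs}$ for all $s\ge\log n$.

**Definition 1.** The *degree*, *attack* and *boundary* terms are
$$\mathsf D_s=\max_uQ_s(Z_u),\qquad \mathsf A(b)=\max_{R\subseteq\mathcal F,\ |R|\le b}\|\mathcal L-\mathcal L_R\|,\qquad \mathsf B_s=\sup_{\|x\|=1}Q_s\big(\|\Delta N[\mathcal E\setminus\mathcal F]x\|\big).$$
The *drift* is $\|\mathcal L-\bar{\mathcal L}\|$.

The degree term involves only scalar Bernoulli sums with weights $1/(d_ud_v)$. The boundary term involves only the degree fluctuations of nodes that meet both $\mathcal F$ and its complement. The drift and the boundary term vanish when $\mathcal F=\mathcal E$.

The maximum in $\mathsf A(b)$ is attained by a $3b$-hop localised set. Indeed, $\mathcal L-\mathcal L_R$ is supported on the edges that touch an endpoint of $R$, so it is a direct sum over the components of the graph they form. Each block equals $\mathcal L-\mathcal L_{R'}$, where $R'$ is the part of $R$ in that component. The edges of $R'$ are chained together by paths of length at most two.

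We need one more lemma, also proved in Appendix A. For $U\subseteq\mathcal V$, let $X^U$ keep the entries of $X$ with row in $U$ and column outside $U$. Let $\Delta^U$ be diagonal with entries $\mathbf 1_U(u)d_u^{-1}\sum_{v\notin U}\zeta_{uv}$. For uniformly random $U$,
$$X=4\,\mathbb E_UX^U,\qquad\Delta=4\,\mathbb E_U\Delta^U.\tag{8}$$

**Lemma 4.** *Let $b\ge1$ be an integer, and suppose that $\|N[R]\|\le\Lambda$ for all $R\subseteq\mathcal F$ with $|R|\le b$. Then $\mathbb P(|y^TX^Ux|>2\Lambda)\le2q^{b/104}$ for all $U$ and all $\|x\|,\|y\|\le1$.*

**Theorem 3.** *For every unweighted graph, every non-empty region $\mathcal F$ and every $q\in[n^{-2},1/2]$,*
$$Q_s(\|\mathcal L-\mathcal L_p\|)\ \approx\ \mathsf D_s+\mathsf A\Big(\frac{s}{\log(1/q)}\Big)+\|\mathcal L-\bar{\mathcal L}\|+\mathsf B_s.\tag{9}$$
*Up to a further factor $C_g$, the same holds for the filter distance of any real polynomial with $g'\ne0$ on $[0,2]$.*

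*Proof.* The statement for filters follows from (5). Write $\Phi_s$ for the right side of (9), and put $\delta=e^{-C_0s}$. For large $C_0$, the relation $Z\prec\lambda$ implies $Q_s(Z)\le C\lambda$. Since $q>\delta$, both $Q_{C_0s}(\|E\|)$ and $\Phi_{C_0s}$ are at least $1/n$.

*Lower bound.* Take $\lambda=Q_{C_0s}(\|E\|)$, so that Theorem 1(c) holds. It bounds the drift and $\mathsf B_s$ by $C\lambda$. Also $\mathsf D_s\le\lambda$, since $Z_u\le\|E\|$.

If $R\subseteq\mathcal F$ and $|R|\le s/\log(1/q)$, then $q(R)\ge\delta^{1/C_0}$. The entrywise comparison used for (3) gives
$$\|\mathcal L-\mathcal L_R\|\le\|N[R]\|+C\|\rho_RN\|+2\|P_RN_R\|.\tag{10}$$
Each term is at most $C\lambda$ by (1) and (R3). Hence $\Phi_s\le C\lambda$.

*Upper bound.* We first note that, for every non-empty edge set $R$,
$$\|N[R]\|\le C\max_{R'\subseteq R}\|\mathcal L-\mathcal L_{R'}\|.\tag{11}$$
To see this, remove each edge of $R$ with probability $1/2$ and keep all others. Theorem 1(b) holds for arbitrarily small $\delta$, with $\lambda$ equal to the maximum in (11). Thus $\|X\|\le C\lambda$ surely, and $X=N[R]/2$ when all of $R$ is removed.

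Now take $\lambda=\Phi_{C_0s}$ and $b=\lfloor C_0s/\log(1/q)\rfloor\ge1$, so that $q^b\le\delta^{1/2}$. We verify Theorem 1(c). The drift is at most $\lambda$ by definition.

*The term $X$.* By (11) and Lemma 4, $|y^TX^Ux|\prec\lambda$ for fixed unit $x,y$. Fix $U$ and $x$. For $J\subseteq\mathcal V$, let $x_J=x\mathbf 1_J$, and let $y_J$ be the normalisation of $X^Ux_{J^c}$, or zero if that vector vanishes. Since $y_J$ is independent of $X^Ux_J$, (R2) gives
$$a:=\big(\mathbb E_J\langle y_J,X^Ux_J\rangle^2\big)^{1/2}\prec\lambda$$
for uniformly random $J$. Put $Z=\|X^Ux\|$ and $c^2=\sum_vx_v^2\|X^Ue_v\|^2$. The degree term and the inequality in (4) give $c\prec\lambda$. Expanding in columns,
$$4\,\mathbb E_J\langle X^Ux_J,X^Ux_{J^c}\rangle=Z^2-c^2,\qquad4\,\mathbb E_J\|X^Ux_{J^c}\|^2=Z^2+c^2.$$
By Cauchy–Schwarz, $Z^2-c^2\le2a(Z+c)$, so $Z\le c+2a\prec\lambda$. Now (8), (R2) and Lemma 2 give $\|X\|\prec\lambda$.

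*The term $\Delta N$.* The boundary term and Lemma 2 give $\|\Delta N[\mathcal E\setminus\mathcal F]\|\prec\lambda$. For the rest, define $X'$ and $\Delta'$ like $X$ and $\Delta$, but with independent variables $\zeta'_{uv}$ and $\zeta'_{vu}$ for the two orientations of each edge.

The $U\times U^c$ block of $X'$ has the law of $X^U$, so $\|X'\|\prec\lambda$ by averaging. Let $f_u\le d_u$ count the edges of $\mathcal F$ at $u$. By exchangeability within rows, the mean of $X'$ given $\Delta'$ has entries $(d_u/f_u)\Delta'_uN_{uv}$ on $\mathcal F$. Hence $\|\Delta'N[\mathcal F]\|\prec\lambda$.

Restricting $\Delta'$ to $U$, and taking its mean given the variables on $U\times U^c$, produces a copy of $\Delta^U$. By (R2) and (8), $\|\Delta N[\mathcal F]\|\prec\lambda$.

*The term $PN_p$.* If $q(R)\ge\delta^{1/C}$, then (1) and (R3) give $\|\rho_RN\|\le C\lambda$. A depleted node has lost more than half its edges, so
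$$\|P_RN_R\|\le\|\mathcal L-\mathcal L_R\|+2\|\rho_RN\|\le C\lambda.$$
Lemma 3 gives $\|PN_p\|\prec\lambda$. By Theorem 1, $Q_s(\|E\|)\le C\Phi_{C_0s}$. $\square$

When every edge is at risk, the attack term has a closed form. Let $\nu_v(b)$ be the largest number of neighbours of $v$ whose degrees sum to at most $b$.

**Corollary 1.** *Let $\mathcal F=\mathcal E$, $q\in[n^{-2},1/2]$ and $b=s/\log(1/q)$. For every unweighted graph,*
$$Q_s(\|\mathcal L-\mathcal L_p\|)\approx\mathsf D_s+\max_{|R|\le b}\|N[R]\|+\max_v\sqrt{\frac{\nu_v(b)}{d_v}}+\mathbf 1\Big\{\min_{uv\in\mathcal E}(d_u+d_v)\le b\Big\}.\tag{12}$$
*For $q=1/2$, the term $\mathsf D_s$ may be replaced by $\max_u\big(\sum_{v\sim u}1/(d_ud_v)\big)^{1/2}$.*

*Proof.* Let $\Gamma(b)$ be the sum of the last three terms. It suffices to show that $\Gamma(b)\le C\mathsf A(b)$ and $\mathsf A(b)\le C\Gamma(3b)$.

The first term of $\Gamma(b)$ is bounded by (11). For the second, take $\nu_v(b)$ neighbours of $v$ of total degree at most $b$. One attack turns them into leaves of $v$, and another isolates them. The two resulting rows at $v$ differ by at least $\sqrt{\nu_v(b)/d_v}$. For the third, one attack detaches the edge $uv$ from the rest of the graph, and another also deletes it. The resulting entries differ by $1$. So each of these two terms is at most $2\mathsf A(b)$.

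Conversely, we bound (10) for $|R|\le b$. In each row $u$ of $N$, keep a uniformly random set of $(\rho_R)_{uu}d_u$ non-zero entries. The result has mean $\rho_RN$ and involves at most $2b$ edges. Hence $\|\rho_RN\|\le\max_{|R'|\le2b}\|N[R']\|$.

The depleted nodes have total original degree at most $3b$. If two of them are adjacent, then $\|P_RN_R\|\le1\le\Gamma(3b)$. Otherwise Cauchy–Schwarz in each row gives, for unit $x$,
$$\|P_RN_Rx\|^2\le\sum_{u\text{ depleted}}\ \sum_{v\sim u}\frac{x_v^2}{\epsilon d_v}\le\max_v\frac{\nu_v(3b)}{\epsilon d_v}.$$

Finally, for $q=1/2$, symmetry shows that $Z_u^2$ is at least half its largest possible value with probability at least $1/2$. $\square$

Thus, beyond the degree term, only three local mechanisms matter: cutting a small cluster of edges, turning low-degree neighbours of one node into leaves, and detaching an edge.

The upper bound in (9) also covers the fixed budgets used in [1]. Removing exactly $q|\mathcal F|$ uniformly chosen edges is the independent model conditioned on an event of probability at least $n^{-2}$.

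## 5. EXAMPLES

**Small degrees need not cause instability.** Consider $K_{d,m}$ with $d\le\log m$, $\mathcal F=\mathcal E$, $q=1/2$ and $s$ of order $\log m$. For large $m$, Corollary 1 gives a Laplacian distance of order $d^{-1/2}$. Bounds of order $\sqrt{\log n/d_{\min}}$, as in [7], [8], give no information here.

**Linearisation can fail.** Join each of $m$ nodes to a private leaf and to the same $d-1$ hubs, where $d=\lfloor\frac12\log_2m\rfloor$. Take $\mathcal F$, $q$ and $s$ as above. The first two terms of (12) are $O(d^{-1/2})$, and the proof of Theorem 3 bounds the linear parts $X$ and $\Delta N$ by these terms alone. Yet each node–leaf pair is detached with probability $2^{-d}$, independently. So $\|E\|\ge1-d^{-1/2}$ with probability tending to one.

**The implication (6) fails for weighted graphs.** Take an $m$-clique with unit weights. Join each of its nodes to a hub with weight $w$, and join the hub to one further node with weight $w^2$. Remove only the edges of weight $w$, each with probability $q$. As $w\to\infty$,
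$$E\to\frac{\xi\xi^T-\operatorname{diag}\xi}{m-1}.$$
For fixed unit $x$, Hoeffding's inequality gives
$$\|\xi\|^2=(q+o(1))m,\qquad|\langle\xi,x\rangle|\le(q+o(1))\sqrt m\tag{13}$$
outside an event of probability $O(e^{-\sqrt m})$. So $\|Ex\|\le q^{3/2}+o(1)$, while $\|E\|=q+o(1)$. The ratio is unbounded as $q\to0$.

**The implication (6) fails for general polynomial filters.** Take nodes $h,h'$ and sets $A,B$ of even size $m$. Put a perfect matching on $A$, join $A$ to $h$, and join $B$ to both $h$ and $h'$. Remove the edges between $h$ and $B$ with probability $q$. Let $B_1\subseteq B$, of size $tm$, be the set of nodes that lose an edge.

The normalised indicators of $A,\{h\},B\setminus B_1,\{h'\},B_1$ span a space invariant under $N$ and $N_p$, and the two matrices agree on its orthogonal complement. In this basis $N_p$ is tridiagonal, with diagonal $(\frac12,0,0,0,0)$ and squared off-diagonal entries
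$$\frac1{4-2t},\qquad\frac{1-t}{4-2t},\qquad\frac{1-t}2,\qquad t.$$
At $t=0$ its characteristic polynomial is $z\chi(z)$, where $\chi$ has four simple roots and $\chi(0)=1/8$. This is also the characteristic polynomial of $N$ on the space.

For small $t$ the determinant is $t/8+O(t^2)$. So one eigenvalue is $t+O(t^2)$, with unit eigenvector $\psi=\mathbf 1_{B_1}/\sqrt{tm}+O(\sqrt t)$. The others lie within $O(t)$ of roots of $\chi$. For the filter $g(z)=(1-z)\chi(1-z)^2$ we obtain
$$E_g=-\tfrac{t}{64}\,\psi\psi^T+O(t^2).$$
By (13), for small $q$ and large $m$, the filter distance has order $q$, whereas each fixed signal moves by $O(q^{3/2})$.

## 6. CONCLUSION

We determined the high-probability order of the Laplacian distance on every unweighted graph, for independent removal from an arbitrary region at a common rate in $[n^{-2},1/2]$. The result transfers to polynomial filters with non-vanishing derivative, for which stability can also be tested one signal at a time. Our constants are large, and the estimates concern upper quantiles rather than medians. Medians, conditioning on connectivity, and matching lower bounds for non-monotone filters remain open.

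## A. PROOFS OF LEMMAS

### A.1. Proof of Lemma 1

The proof uses Rudelson's symmetrisation [13] and a reduction to small sets of rows, an idea familiar from covariance estimation [14]. The splitting into raising and lowering operators is a Boolean version of the Fock-space method in [15]. We also use the following form, due to Kyng, Luh and Song [16, Corollary 1.6], of the Marcus–Spielman–Srivastava theorem [17]. For any finite family of vectors $y_u$ there are signs $\sigma_u$ with
$$\Big\|\sum_u\sigma_uy_uy_u^T\Big\|\le4\Big\|\sum_u\|y_u\|^2y_uy_u^T\Big\|^{1/2}.\tag{14}$$

*Proof.* Take $\ell=1$, and let $y_u$ be the rows. Put $M_A=\sum_{u\in A}y_uy_u^T$, $M=Y^TY$ and $\mu=\max_{|A|\le k}\|M_A\|$.

For unit $x$, both $\phi=x^TMx$ and $\phi=\mu$ are monotone and subadditive in the set of rows, and are at most $1$ on a single row. Reveal the rows in order and stop when $\phi$ first exceeds $t$. The remaining rows are independent of the revealed ones, so this Hoffmann-Jørgensen argument gives
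$$\mathbb P(\phi>j(t+1))\le\mathbb P(\phi>t)^j,\qquad j=1,2,\dots\tag{15}$$
In particular $\mathbb P(x^TMx>2j)\le e^{-kj}$ and $\|\mathbb EM\|\le4$.

*Counting critical sets.* Call $A$ *critical* if $|A|\le k$, $1\le\|M_A\|\le401$, and
$$\|M_B\|\le\|M_A\|-|A\setminus B|/k\quad\text{for all }B\subseteq A.$$
We claim that the expected number of critical sets is at most $e^{14k}$.

Let $A$ be critical with $|A|=a$. Let $c$ be a top unit eigenvector of its Gram matrix, and put $w_B=\sum_{u\in B}c_uy_u$. For a non-trivial partition $A=B\cup B'$,
$$\gamma:=\langle w_B,w_{B'}\rangle=\|M_A\|\,\|c_B\|^2-\|w_B\|^2\ge\frac{|B'|}k\|c_B\|^2.$$
Symmetrically $\gamma\ge|B|\,\|c_{B'}\|^2/k$. Together these give $\gamma\ge|B||B'|/k^2$. By Cauchy–Schwarz,
$$\sum_{u\in B'}\langle y_u,w_B\rangle^2\ge\big(|B||B'|/k^2\big)^2.\tag{16}$$

For a tuple $\mathbf u=(u_1,\dots,u_a)$ of distinct indices, define
$$p_{\mathbf u}(z)=\|y_{u_1}\|\prod_{j=2}^a\Big\langle y_{u_j},\sum_{i<j}z_iy_{u_i}\Big\rangle,\qquad z\in\mathbb R^a.$$
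Evaluate at $z_i=c_{u_i}$ and sum over the orderings of $A$, applying (16) from the last index backwards. Since $\operatorname{tr}M_A\ge1$,
$$\sum_{\mathbf u\text{ ordering }A}\ \max_{\|z\|=1}p_{\mathbf u}(z)^2\ge\Big(\frac{(a-1)!}{k^{a-1}}\Big)^4\ge e^{-4k}.$$

Homogeneous polynomials of degree $a-1$ on $\mathbb R^a$ form a rotation-invariant space of dimension at most $4^{a-1}$. Its reproducing kernel on the unit sphere is constant on the diagonal. So the maximum of $p_{\mathbf u}^2$ on the sphere is at most $4^{a-1}$ times its average.

Fix a unit $z$. On a critical set, every partial sum $\sum_{i<j}z_iy_{u_i}$ has squared norm at most $401$. Keep only these constraints, and sum and integrate from the last index backwards, using $\|\mathbb EM\|\le4$. This gives
$$\sum_{\mathbf u}\mathbb E\big[p_{\mathbf u}(z)^2\,\mathbf 1\{\mathbf u\text{ is critical}\}\big]\le4n\cdot1604^{a-1}.$$
The expected number of critical sets is therefore at most $4ne^{4k}\sum_{a\le k}6416^{a-1}\le e^{14k}$.

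*Bounding $\mu$.* If $\mu>400$, some set $S$ with $|S|\le k$ has $400<\|M_S\|\le401$. By (14) it has a partition $S_1\cup S_2$ with $\|M_{S_1}-M_{S_2}\|\le81$ and $\|M_{S_1}\|\ge200$.

Choose $A\subseteq S_1$ to maximise $\|M_A\|-|A|/k$. Then $A$ is critical and $\|M_A\|\ge199$. A top unit eigenvector $x_A$ of $M_A$, chosen as a function of the rows in $A$, satisfies $x_A^TM_{A^c}x_A\ge199-81>100$.

For each fixed $A$, this inequality has probability at most $e^{-50k}$ given the rows in $A$. Hence $\mathbb P(\mu>400)\le e^{-36k}$, and (15) gives $\mathbb E\mu^{2k}\le C^{2k}$.

*Bounding $\|M\|$.* Fix the rows, and let $G=\sum_u\sigma_uy_uy_u^T$ with independent uniform signs. Expand a vector-valued function of the signs as $f=\sum_Af_A\prod_{u\in A}\sigma_u$. Multiplication by $G$ equals $\mathcal C+\mathcal C^*$, where
$$(\mathcal Cf)_A=\sum_{u\in A}\langle y_u,f_{A\setminus u}\rangle y_u.$$
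If $f$ has degree less than $k$, then
$$\|\mathcal Cf\|_{L^2}^2\le\mu\sum_A\sum_{u\in A}\langle y_u,f_{A\setminus u}\rangle^2\le\mu\|M\|\,\|f\|_{L^2}^2.$$
The adjoint obeys the same bound on degrees at most $k$. Applying $G$ to each coordinate vector $k$ times gives $\mathbb E_\sigma\operatorname{tr}G^{2k}\le n(4\mu\|M\|)^k$.

By symmetrisation and Cauchy–Schwarz, $h=(\mathbb E\|M\|^{2k})^{1/2k}$ satisfies $h\le4+C\sqrt h$. Thus $h\le C$, and $\mathbb E\|Y\|^{2k}\le h^k$. $\square$

### A.2. Proof of Lemma 2

*Proof.* Let $Y^U$ be $X^U$ or $\Delta^UM$, as defined before (8). Its rows are independent. We have $\|Y^Ux\|\prec\lambda$ for every unit $x$. For $X^U$ this follows by restriction. For $\Delta^UM$ it follows from (R2), by conditioning on the edges between $U$ and $U^c$.

Each row of $Y^U$ also has norm $\prec\lambda$. For $X^U$, row $u$ is bounded by $\|Xe_u\|$. For $\Delta^UM$, test against the normalised row $u$ of $M$.

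Replace rows longer than $C\lambda$ by zero, and apply Lemma 1 with $k=\lfloor\log(1/\delta)/(2C)\rfloor$. Markov's inequality and (R1) give $\|Y^U\|\prec\lambda$. Conclude by (8) and (R2). $\square$

### A.3. Proof of Lemma 3

*Proof.* Put $k=\lfloor\log(1/\delta)/(2C)\rfloor$. By the hypotheses and (R3), there is a constant multiple $\ell$ of $\lambda$ such that
$$\mathbb E\|\Delta N\|^2\le\ell^2,\qquad\|P_RN_R\|\le\ell\quad\text{whenever }q(R)\ge e^{-2k}.\tag{17}$$

A *pattern* at $u$ is a set $\omega$ of its neighbours with $1\le|\omega|\le\epsilon d_u$. Let $\pi_u(\omega)$ be the probability that exactly these neighbours remain, and ignore patterns of probability zero. The *cost* of the pattern is $\log(1/\pi_u(\omega))$. Every edge has two endpoints, so for distinct nodes
$$\mathbb P(\text{each }u\in A\text{ has pattern }\omega_u)\le\prod_{u\in A}\pi_u(\omega_u)^{1/2}.\tag{18}$$
If these patterns have total cost at most $2k$, the set $R$ of edges they remove has $q(R)\ge e^{-2k}$.

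Patterns exist only when $d_u\ge1000$. Let $q_u^*$ be the largest removal probability at $u$. Then $\pi_u(\omega)^{1/4}\le(q_u^*)^{d_u/5}\le2q_u^*2^{-d_u/5}$, so
$$\sum_\omega2^{|\omega|}\pi_u(\omega)^{1/4}\le2q_u^*\,2^{-d_u/5}(2e/\epsilon)^{\epsilon d_u}\le q_u^*d_u^{-3}.\tag{19}$$

Entrywise, $PN_p\le PN_pP+\epsilon^{-1/2}T$. Here $T_{uv}=(d'_ud_v)^{-1/2}$ when $u$ is depleted and $uv$ survives, and $T_{uv}=0$ otherwise. We treat the two terms separately.

*Edges between depleted nodes.* We use a Peierls-type count. A *cluster* is a component of the subgraph of $\mathcal G_p$ induced by the depleted nodes, together with its patterns.

Consider a random search from a fixed root. At each new node $u$ it selects a pair $\omega'\subseteq\omega$ with probability $\pi_u(\omega)^{1/4}$, and goes on to the unvisited nodes of $\omega'$. With the remaining probability it aborts, which is legitimate by (19). The search outputs any given cluster containing the root with probability at least $\prod_u\pi_u(\omega_u)^{1/4}$. So these products sum to at most $n$ over all possible clusters.

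By (18), a cluster of total cost greater than $k$ occurs with probability at most $ne^{-k/4}$. The matrix $PN_pP$ is block diagonal over clusters. Each block is a submatrix of $P_RN_R$, where $R$ is the set of removed edges meeting the cluster. By (17), $\|PN_pP\|\prec\lambda$.

*The matrix $T$.* By averaging as in (8), it suffices to bound its $U\times U^c$ block for fixed $U$. When $u\in U$ has pattern $\omega$, its row in this block is
$$y_{u,\omega}=\sum_{v\in\omega\setminus U}\frac{e_v}{\sqrt{|\omega|d_v}}.$$
Let $\widehat T$ be the block with rows of cost greater than $k$ set to zero. By the cluster bound, this alters the block with probability at most $ne^{-k/4}$.

Let $Y$ have independent rows. Row $u\in U$ equals $y_{u,\omega}$ with probability $\pi_u(\omega)^{1/2}$, for each pattern of cost at most $k$, and is zero otherwise. All entries are non-negative, so expanding the trace and using (18) gives
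$$\mathbb E\operatorname{tr}(\widehat T^T\widehat T)^k\le\mathbb E\operatorname{tr}(Y^TY)^k.\tag{20}$$

Take any patterns at distinct nodes of $U$ with total cost at most $2k$, and remove every edge that one of them removes. Edges from $u$ to $\omega_u\setminus U$ survive, and $u$ has degree at most $|\omega_u|$. The matrix with rows $y_{u,\omega_u}$ is thus dominated entrywise by $P_RN_R$. By (17),
$$\sum_u\langle y_{u,\omega_u},x\rangle^2\le\ell^2\quad\text{for every unit }x.\tag{21}$$
In particular, every row of $Y$ has norm at most $\ell$.

Fix a unit $x$, which we may take non-negative, and put $z_{u,\omega}=\langle y_{u,\omega},x\rangle^2$. Call a pattern *heavy* if $z_{u,\omega}$ exceeds $\ell^2/k$ times its cost, and *light* otherwise.

The heavy patterns present in $Y$ have total cost less than $k$. Otherwise some of them would have total cost in $[k,2k]$, contradicting (21). So by (21) they contribute at most $\ell^2$ to $\|Yx\|^2$.

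For the light patterns, note that $z_{u,\omega}\le d_u(Nx)_u^2$ and $\mathbb E\Delta_u^2\ge q_u^*/(2d_u^2)$. By (19) and (17),
$$\sum_{u,\omega}\pi_u(\omega)^{1/4}z_{u,\omega}\le2\,\mathbb E\|\Delta Nx\|^2\le2\ell^2.$$
With $\theta=k/(4\ell^2)$, a light pattern has $e^{\theta z}-1\le\theta ze^{\theta z}\le\theta z\,\pi^{-1/4}$. The total light contribution $Z$ therefore satisfies $\mathbb Ee^{\theta Z}\le e^{2\theta\ell^2}=e^{k/2}$. Hence $\mathbb P(\|Yx\|^2>7\ell^2)\le e^{-k}$.

Lemma 1 and (20) give $\mathbb E\|\widehat T\|^{2k}\le n(C\ell)^{2k}$. Markov's inequality and (R2) yield $\|T\|\prec\lambda$. $\square$

### A.4. Proof of Lemma 4

Latała and Świątkowski [10] related bilinear forms in random signs to small subgraphs, for matrices with entries in $\{0,1\}$. We adapt that comparison to the weights $N_{uv}$ and to biased variables.

*Proof.* For $e=uv\in\mathcal F$ with $u\in U$ and $v\notin U$, put $a_e=N_{uv}|y_u||x_v|$. Any $b$ of these numbers sum to at most $\Lambda$. So those exceeding $\Lambda/b$ contribute at most $\Lambda$ to $|y^TX^Ux|$. We claim that
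$$\sum_{a_e\le\Lambda/b}a_e^2\le104\,\Lambda^2/b.\tag{22}$$
For $q\le1/2$, the Kearns–Saul inequality [18] gives $\mathbb Ee^{t\zeta_e}\le\exp\big(t^2/(4\log(1/q))\big)$ for all real $t$. The lemma then follows from (22) by Chernoff's bound.

To prove (22), consider any $m$ edges of $\mathcal F$ between $U$ and $U^c$, and the corresponding part of the $U\times U^c$ block of $N$. Pack the rows with at most $b$ entries greedily into groups of at most $b$ entries. Cut each longer row into as few pieces of at most $b$ entries as possible. There are at most $1+2m/b$ groups and pieces, and the squared norm is at most the sum of theirs. So the norm is at most $\Lambda\sqrt{1+2m/b}$.

Let $U_i$ consist of the $u\in U$ with $|y_u|/\sqrt{d_u}\in[2^{-i},2^{1-i})$, and define $V_j\subseteq U^c$ likewise from $x$. Put $\alpha_i=\|y\mathbf 1_{U_i}\|$, $\beta_j=\|x\mathbf 1_{V_j}\|$ and $w=2^{-i-j}$. The $m_{ij}$ edges of $\mathcal F$ between $U_i$ and $V_j$ have $w\le a_e<4w$. Hence
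$$wm_{ij}\le\Lambda\sqrt{1+2m_{ij}/b}\;\alpha_i\beta_j.$$
Treating $m_{ij}\ge b$ and $m_{ij}<b$ separately gives
$$w^2m_{ij}\le3\Lambda^2\alpha_i^2\beta_j^2/b+\sqrt3\,w\Lambda\,\alpha_i\beta_j.$$

Sum over the pairs $(i,j)$ with $w\le\Lambda/b$. For each value of $w$ we have $\sum\alpha_i\beta_j\le1$, and these values of $w$ sum to at most $2\Lambda/b$. The total is at most $(3+2\sqrt3)\Lambda^2/b$. Since $a_e^2<16w^2$, (22) follows. $\square$
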